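\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\bm{\mathbf}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\sgn{{\rm sgn}\,}
\def\qed{\hfill$\diamondsuit$}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{{\bf Convexity, Dimension, and the Central Limit Theorem for Linear Random Fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Let $\xi_r,\ r\in\Z^d$, be independent, with a common distribution function $F$ of mean $0$ and variance $1$. Given a real array $\bm{a}\in\ell^2(\Z^d)$, form the linear random field
$$
X_j=\sum_{r\in\Z^d}a_{j-r}\xi_r .
$$
For real weights $\bm{w}=(w_j:j\in\Z^d)$, put
$$
S=\sum_j w_jX_j=\sum_r b_r\xi_r,\qquad b_r=\sum_j w_ja_{j-r},\qquad \sigma^2=\sum_r b_r^2 .
$$
(The second series defines $S$ if $\bm{w}$ has infinite support.) Write $G$ for the distribution function of $S/\sigma$ and $\Phi$ for the standard normal one. Say that a class of weights has {\it Ibragimov's property} if, for every fixed $\bm{a}$ and $F$, $G\to\Phi$ along every sequence from the class for which $\sigma\to\infty$.

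Indicators of rectangles have this property. The question here is whether convexity can take the place of a flat top and flat sides. Three classes are considered.
\begin{itemize}
\item {\it Concave weights}: $\bm{w}$ vanishes off a lattice rectangle, and on it $w_j=\psi(j)$, where $\psi$ is concave and $0\le\psi\le1$.
\item {\it Volume weights}: $w_j$ is the volume of $K\cap(j+[0,1]^d)$, where $K$ is a convex body. These give the smoothed partial sums of \cite{AP86}.
\item {\it Cardinal weights}: $w_j=\int_K\prod_i{\sin\pi(x_i-j_i)\over\pi(x_i-j_i)}\,dx$, where $K$ is a convex body. Then $S$ is the integral over $K$ of the band-limited interpolation of the field.
\end{itemize}
The answer depends on the dimension. Concave weights have the property if and only if $d\le3$. For $d\le3$ the convergence is uniform in $\bm{a}$ as $\sigma/\Vert\bm{a}\Vert_2\to\infty$. For $d\ge4$, with a typical concave function rescaled to growing cubes and a typical $\bm{a}$, there is a subsequence along which $\sigma\to\infty$ and $G$ converges to $F$ itself. (``Typical'' always means outside a set of first category.) Volume weights lack the property if $d\ge5$. Cardinal weights have it if and only if $d\le2$, and for $d=3$ it fails along the dilates of a typical convex body. Nothing is claimed about volume weights for $d=2,3,4$, or about unweighted sums over $K\cap\Z^d$.

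The result for intervals is Ibragimov's \cite[Theorem 18.6.5]{IL71}. Mallik and Woodroofe \cite{MW11} proved it for rectangles in the plane, with uniformity, and \cite[Theorem 2.1]{FPS21} records it for disjoint unions of $o(\sigma^2)$ rectangles in any dimension. Weights of bounded variation are treated for $d=1$ in \cite{ADGK14}. More general regions have been reached by restricting the coefficients, through short-range dependence \cite{EVW13} or regular behavior at infinity \cite{LR16}. Corollary \ref{cor:low} adapts the mixed differences of \cite{MW11}, and the use of end chords in Proposition \ref{prop:plane} goes back to Podkorytov \cite{P91}. The counterexamples use polynomials that have no constant term but are nearly constant in measure. These are familiar from Menshov's representation theory \cite{KO01}; for versions with positive coefficients see \cite{BK18}. The work below lies in building such polynomials into a convex surface.

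\section{Generalities}

Let $e(t)=e^{2\pi\imath t}$ and $\T=[-{1\over2},{1\over2}]^d$, and write $|E|$ for Lebesgue measure. Put $\hat w(\theta)=\sum_jw_je(-j\cdot\theta)$ for arrays and $\hat f(\theta)=\int f(x)e(-x\cdot\theta)dx$ for functions. The cardinal weights of $K$ have $\hat w=\hat1_K$ on $\T$. In all three classes $\hat w$ is bounded and Hermitian, meaning that $\hat w(-\theta)=\overline{\hat w(\theta)}$, and
\be\label{eq:b}
\hat b=\overline{\hat a}\,\hat w,\qquad \sigma^2=\int_\T|\hat a\hat w|^2 .
\ee
As in \cite{MW11}, let $\rho=\max_r|b_r|/\sigma$, and let ${\cal H}$ be a class of distributions with mean $0$, variance $1$ and uniformly integrable squares. Lindeberg's theorem gives
\be\label{eq:lind}
\sup_{F\in{\cal H}}\sup_x|G(x)-\Phi(x)|\to0\quad{\rm as}\quad\rho\to0;
\ee
compare \cite[Proposition 1]{MW11}.

The opposite behavior will be detected through convergence in measure on $\T$, which is metrized by $\Vert f\Vert_0=\int_\T\min(1,|f|)$. Call $g$ a {\it profile} of a sequence of weights $\bm{w}^{(n)}$ if for every $k\ge1$ there are $n$, $z\in\Z^d$ and $s>k$ with
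\be\label{eq:prof}
\Vert s^{-1}e(z\cdot\theta)\hat w^{(n)}(\theta)-g(\theta)\Vert_0<1/k .
\ee
The profiles form a closed set. A family of functions is {\it bounded in measure} if $|\{|f|>t\}|\to0$ uniformly over the family as $t\to\infty$. Adding such terms to $\hat w^{(n)}$ does not change the profiles.

\begin{prop}\label{prop:prof}
(i) Suppose that some profile is non-zero a.e., and let $0<\epsilon<1$. Then there are an $\bm{a}$ with $\hat a$ bounded, a unit vector $\bm{c}\in\ell^2(\Z^d)$ with $c_0>1-\epsilon$, and a subsequence along which, for every $F$,
\be\label{eq:lim}
\sigma\to\infty\quad{\rm and}\quad S/\sigma\Rightarrow\sum_rc_r\xi_r .
\ee
The limit is not normal unless $F=\Phi$.

(ii) Suppose that every measurable Hermitian function is a profile. Then for a typical $\bm{a}\in\ell^2(\Z^d)$ and every unit vector $\bm{c}$, (\ref{eq:lim}) holds along a subsequence.
\end{prop}

{\it Proof}. (i) Let $g$ be the profile. By Egorov's theorem, a sequence of the functions $s^{-1}e(z\cdot\theta)\hat w^{(n)}$, with $s\to\infty$, converges to $g$ uniformly on a symmetric set $E$. We may take $|E|>1-\epsilon$ and $1/g$ bounded on $E$. Let $\hat a=1_E/\bar g$, which is Hermitian. By (\ref{eq:b}), the transform of $(b_{z+r}/s:r\in\Z^d)$ tends to $1_E$ in $L^2$. This gives (\ref{eq:lim}) with $\hat c=|E|^{-1/2}1_E$, so that $c_0=|E|^{1/2}$. The indices $n$ tend to infinity because $\sigma$ does. Since $c_0\xi_0$ is an independent summand of the limit, the last assertion is Cram\'er's decomposition theorem.

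(ii) Fix $\bm{c}$ and $k$. The set of $\bm{a}$ for which $\sigma>k$ and $\sum_r(b_{z+r}/\sigma-c_r)^2<1/k$ for some $n$ and $z$ is open. To see that it is dense, start from any $\bm{a}$ with $\hat a\ne0$ a.e. Take a symmetric set $E$ of uniform convergence for the profile $\hat c/\overline{\hat a}$, with $|E|$ close to $1$, and replace $\hat a$ by $1_E\hat a$. The transform of $(b_{z+r}/s)$ then tends in $L^2$ to $1_E\hat c$, which is close to $\hat c$. Now intersect these sets over $k$ and a countable dense set of $\bm{c}$. \qed

\begin{prop}\label{prop:poly}
For $0<\eta<{1\over2}$ there is a polynomial $P(t)=\sum_{k=1}^Lp_ke(kt)$, with all $p_k\ge0$, such that $|1+P(t)|\le\eta$ whenever ${\rm dist}(t,\Z)\ge\eta$.
\end{prop}

{\it Proof}. For $z=e(t)\ne1$, the real part of $z/(1-z)$ is $-{1\over2}$. So, for some $\lambda\in(0,1)$, the real part of $z/(1-\lambda z)$ is at most $-{1\over4}$ on the arc in question. For large $A$ the function $\exp[Az/(1-\lambda z)]$ has modulus at most $\eta/2$ there. Its Taylor series begins with $1$, has positive coefficients, and converges uniformly on the circle. Let $1+P$ be a long partial sum. \qed

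The counterexamples put creases at $1,2,\dots,L$ times a given position, with strengths determined by the $p_k$. Positivity of the $p_k$ is what convexity requires, and at most frequencies the creases then imitate a spike at the origin. They are made from
$$
h_\delta(t)=|t|\phi(t/\delta),
$$
where $\phi\ge0$ is smooth, equals $1$ near $0$, and vanishes off $[-1,1]$. Thus $h_\delta''$ is a mass $2$ at the origin plus a smooth function of compact support.

\section{Concave Weights}

Let $\bm{e}_1,\dots,\bm{e}_d$ be the coordinate vectors, $\Delta_i^2w_j=w_{j+\bm{e}_i}-2w_j+w_{j-\bm{e}_i}$, and $\Delta^2=\Delta_1^2\cdots\Delta_d^2$.

\begin{prop}\label{prop:diff}
There is an absolute constant $C$ such that $\Vert\Delta^2\bm{w}\Vert_2\le C$ for all concave weights in dimension $d\le3$.
\end{prop}

{\it Proof}. Let the rectangle be $\prod_i\{0,\dots,n_i\}$. Since $n_i=0$ is allowed, we may suppose that $d=3$. Put $r_i=\min(j_i,n_i-j_i)$. Then $\Delta^2w_j=0$ unless all $r_i\ge-1$, and at most $64$ such points have all $r_i\le0$. For the other points it suffices, by symmetry, to consider those at which $r_3$ is the largest. There $\Delta^2w_j$ is a fixed combination of nine neighboring values of $\Delta_3^2\bm{w}$ with the same $j_3$. So it is enough to bound
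\be\label{eq:cols}
\sum_{j_1=0}^{n_1}\sum_{j_2=0}^{n_2}\Big(\sum_{t\le j_3\le n_3-t}|\Delta_3^2w_j|\Big)^2,\qquad t=\max(r_1-1,r_2-1,1).
\ee
Write $Dw(j)=w_{j+\bm{e}_3}-w_j$. By concavity, a non-empty inner sum telescopes to $Dw(j_1,j_2,t-1)-Dw(j_1,j_2,n_3-t)$. After reflections of the rectangle, (\ref{eq:cols}) is therefore controlled by sums of the form
$$
\sum[Dw(j_1,j_2,t-1)]_+^2\quad{\rm over}\quad 0\le j_1\le{n_1\over2},\ \ 0\le j_2\le{n_2\over2},\ \ t\le{n_3\over2}.
$$

For $p=1,2,4,\dots$, let $\Sigma_p$ be the part of this sum with $p\le t<2p$. In it $j_1,j_2\le2p$, and concavity gives
$$
Dw(j_1,j_2,t-1)\le Dw(j_1,j_2,p-1)\le1/p.
$$
Hence $\Sigma_p\le9$ and $\Sigma_p\le3(\min(n_1,n_2)+1)/p$, while $\Sigma_p=0$ for $p>n_3/2$. With $n=\min_in_i$, it follows that the terms with $p=1$ or $p>n/16$ have a bounded sum.

Now let $2\le p\le n/16$. On the lattice points of $[0,n/2]^3$ the forward differences of $\bm{w}$ are at least $-2/n$. So $f(j)=w_j+2(j_1+j_2+j_3)/n$ is non-decreasing in each coordinate there, and $0\le f\le4$. For $j\in[0,4p)^3$ we have $f(2j)\ge f(j)$, and if also $j_3\le p/2$, then
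$$
f(2j)-f(j)\ge f(j_1,j_2,2j_3)-f(j)\ge j_3\,Df(j_1,j_2,p-1).
$$
Let $m(k)$ be the average of $f$ over the lattice points of $[0,k)^3$. Then
$$
\Sigma_p\le{1\over p}\sum_{0\le j_1,j_2<4p}Df(j_1,j_2,p-1)\le{8\over p^3}\sum_{j\in[0,4p)^3}[f(2j)-f(j)].
$$
Since $f(2j)$ is at most the average of $f$ on $2j+\{0,1\}^3$, the right side is at most $512[m(8p)-m(4p)]$. The sum over $p$ telescopes. \qed

\begin{cor}\label{cor:low}
If $d\le3$, then $\rho\le C(\Vert\bm{a}\Vert_2/\sigma)^{1/6}$ for all concave weights, with an absolute $C$. So $G\to\Phi$ as $\sigma/\Vert\bm{a}\Vert_2\to\infty$, uniformly in $\bm{a}$, the concave weights, and $F\in{\cal H}$.
\end{cor}

{\it Proof}. Let $q(\theta)=\prod_i4\sin^2\pi\theta_i$. Then $\Vert q\hat w\Vert_2\le C$ by the proposition, and $|\{q\le\epsilon\}|\le C\epsilon^{2/5}$ because $q^{-2/5}$ is integrable. Splitting the integral at $q=\epsilon$ gives
$$
|b_r|\le\int_\T|\hat a\hat w|\le C\epsilon^{1/5}\sigma+C\Vert\bm{a}\Vert_2/\epsilon .
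$$
Take $\epsilon=(\Vert\bm{a}\Vert_2/\sigma)^{5/6}$ and apply (\ref{eq:lind}). \qed

In higher dimensions even a fixed $\bm{a}$ and a fixed concave function can go wrong. Let ${\cal C}$ be the complete metric space of continuous concave $\psi:[0,1]^d\to[0,1]$, with the uniform metric. Let $\nu$ be either the unit mass at $0$ or the uniform distribution on $[0,1]^d$, and consider the concave weights
\be\label{eq:taper}
w_j^{(n)}=\int\psi\Big({j+t\over n}\Big)\nu\{dt\},\qquad j\in\{0,\dots,n-1\}^d .
\ee

\begin{prop}\label{prop:high}
If $d\ge4$, then for a typical $\psi\in{\cal C}$ every measurable Hermitian function is a profile of (\ref{eq:taper}).
\end{prop}

{\it Proof}. Fix an even Schwartz function $\kappa\ge0$ whose transform is positive in the interior of $\T$ and vanishes elsewhere. (Let $\hat\kappa$ be the convolution square of a suitable bump.) The function
$$
g_0(\theta)=-\overline{\hat\nu(\theta)}\,\hat\kappa(\theta)\,|\theta|^{-(d+3)/2}\cos\big[2\pi|\theta|-(d-1)\pi/4\big]
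$$
is Hermitian and non-zero a.e. on $\T$. Trigonometric polynomials with real coefficients are dense in measure among Hermitian functions. By Proposition \ref{prop:poly}, the constant $-1$ is a limit in measure of polynomials with non-negative coefficients. Hence the functions $g=g_0\hat\mu$ are dense, where $\mu$ runs over the finitely supported measures on $\Z^d$ with positive rational masses.

Fix such a $g$ and an integer in (\ref{eq:prof}). The set of $\psi$ that satisfy (\ref{eq:prof}) for some admissible $n,z,s$ is open. By Baire's theorem it suffices to show that it is dense.

Let $\psi_0$ be smooth on the closed cube, with $0<\psi_0<1$ and negative definite Hessian. Such functions are dense in ${\cal C}$: dilate slightly about the center, mollify, contract the range, and subtract a small multiple of $|x|^2$. Take $P$ from Proposition \ref{prop:poly}, put $\delta=1/(8L)$, and let
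$$
U_n(x)=\sum_{k=1}^Lp_kk^{-(d-1)/2}h_\delta\Big({|x|-R_k\over n}\Big),\qquad R_k=2\delta nk+1 .
$$
These functions are uniformly bounded and supported in $\delta n\le|x|\le3n/8+1$. Since $p_k\ge0$, their distributional Hessians are at least $-Cn^{-2}I$. For even $n$ let $z=(n/2,\dots,n/2)$ and
$$
\psi(x)=\psi_0(x)-\epsilon\,(\mu*\kappa*U_n)(nx-z).
$$
If $\epsilon>0$ is small, independently of $n$, then $\psi\in{\cal C}$ and $\psi$ is as close to $\psi_0$ as desired.

The part of $\bm{w}^{(n)}$ that comes from $\psi_0$ has mixed first differences that are bounded in $\ell^1$. Its transform is thus $O(\prod_i|\sin\pi\theta_i|^{-1})$, which is bounded in measure. In the other part the sum may be extended to all of $\Z^d$ with error $o(1)$, by the decay of $\kappa$. Poisson's formula then has a single term on $\T$. So, up to terms that are bounded in measure,
\be\label{eq:pois}
e(z\cdot\theta)\hat w^{(n)}=-\epsilon\,\hat\mu\,\overline{\hat\nu}\,\hat\kappa\,\hat U_n .
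\ee

To find $\hat U_n$, take the Laplacian. Its singular part is the sum over $k$ of $2n^{-1}p_kk^{-(d-1)/2}$ times surface measure on $|x|=R_k$. The rest is $n^{-2}$ times a radial function with uniformly bounded variation in $|x|$. Such a function is a signed mixture, of bounded total mass, of indicators of balls of radius at most $n$. For fixed $\theta\ne0$, the standard Bessel asymptotics show that these balls have transforms $O(n^{(d-1)/2})$, and that surface measure on $|x|=R$ has transform
$$
2(R/|\theta|)^{(d-1)/2}\big\{\cos[2\pi R|\theta|-(d-1)\pi/4]+O(1/R)\big\}.
$$
Dividing by $-4\pi^2|\theta|^2$,
$$
\hat U_n(\theta)=-{(2\delta)^{(d-1)/2}\,n^{(d-3)/2}\over\pi^2|\theta|^{(d+3)/2}}\Big\{{\rm Re}\Big[e\Big(|\theta|-{d-1\over8}\Big)P(2\delta n|\theta|)\Big]+O(1/n)\Big\}.
$$

Let $s=\epsilon\pi^{-2}(2\delta)^{(d-1)/2}n^{(d-3)/2}$, which tends to infinity because $d\ge4$. The set where ${\rm dist}(2\delta n|\theta|,\Z)<\eta$ has measure tending to $2\eta$. Off this set, the right side of (\ref{eq:pois}), divided by $s$, differs from $g$ by at most $\eta|\hat\mu\hat\kappa|\,|\theta|^{-(d+3)/2}+o(1)$. So (\ref{eq:prof}) follows on choosing $\eta$ small, then $\epsilon$ small, and then $n$ large. \qed

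Combining this with Proposition \ref{prop:prof}(ii) gives:

\begin{cor}\label{cor:high}
Let $d\ge4$ and $S=\sum_{j\in\{0,\dots,n-1\}^d}\psi(j/n)X_j$. For a typical $\psi\in{\cal C}$, a typical $\bm{a}\in\ell^2(\Z^d)$ has the following property. For every unit vector $\bm{c}$ there is a subsequence along which $\sigma\to\infty$ and $S/\sigma\Rightarrow\sum_rc_r\xi_r$. In particular, $F$ is such a limit.
\end{cor}

\section{Convex Bodies}

Volume weights inherit the failure, one dimension higher. It is enough to let one face of a cube bulge by at most one unit.

\begin{cor}\label{cor:vol}
If $d\ge5$, then the conclusion of Proposition \ref{prop:prof}(i) holds for the volume weights of certain convex bodies $K_n$ with
$$
[0,n]^{d-1}\times[-n,0]\subset K_n\subset[0,n]^{d-1}\times[-n,1].
$$
\end{cor}

{\it Proof}. Take $\psi$ from Proposition \ref{prop:high} in dimension $d-1$, with $\nu$ uniform, and let $K_n=\{(x,t):x\in[0,n]^{d-1},\ -n\le t\le\psi(x/n)\}$. The weights consist of (\ref{eq:taper}) in the layer $j_d=0$, and of the indicator of a lattice cube, whose transform is bounded in measure. So the constant $1$ is a profile. \qed

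For cardinal weights the critical dimension can be located exactly.

\begin{prop}\label{prop:plane}
Let $d=2$ and fix $\bm{a}$. If $K_n$ are convex bodies whose cardinal weights have $\sigma_n\to\infty$, then $\rho_n\to0$.
\end{prop}

{\it Proof}. For a convex body $K$ and a slope $m$, let $A_m(t)=|\{y:(t-my,y)\in K\}|$. This function is concave on its support $[\alpha(m),\beta(m)]$, where $\beta(m)=\max_K(x+my)$ is convex in $m$ and $\alpha(m)$ is concave. Put $f_m(t)=A_m(t+1)-2A_m(t)+A_m(t-1)$, so that
\be\label{eq:slice}
\hat f_m(u)=-4\sin^2(\pi u)\,\hat1_K(u,um).
\ee
Two facts are needed.

(a) {\it For every bounded $J\subset\R$ with $|J|>0$, there is a finite $C(J)$ such that $\Vert f_m\Vert_1\le C(J)\Vert\hat f_m\Vert_{L^2(J)}$ for all $K$ and $m$.}

Drop the subscript. We have $\int f=0$, and $f\le0$ except within distance $1$ of $\alpha$ or $\beta$. So $\Vert f\Vert_1\le2\int_\alpha^{\alpha+2}A+2\int_{\beta-2}^\beta A$. Concavity gives $A(\alpha+4t)\le4A(\alpha+t)$, and likewise at $\beta$. After a translation, and a reflection if necessary, $f$ therefore vanishes on $(-\infty,0)$, is non-negative on $[0,1)$, and satisfies $\int_0^{1/2}f\ge\Vert f\Vert_1/64$.

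If (a) failed, some sequence of such functions, scaled to have $\Vert f\Vert_1=1$, would have $\hat f\to0$ in $L^2(J)$. A vague limit would be a non-zero finite signed measure on $[0,\infty)$ whose transform vanishes a.e. on $J$. This is impossible, because the transform is the boundary function of a bounded analytic function in a half-plane.

(b) {\it For every smooth $\chi\ge0$ of compact support, the functions $m\mapsto\int f_m\chi$ are bounded in measure on $[-1,1]$, uniformly in $K$.}

Let $\chi$ vanish off $[1-T,T-1]$. Cut $[-1,1]$ into intervals $I$ of a small length $\epsilon$, and let $I^*$ be the concentric interval of length $3\epsilon$. The sets $\{\beta\le T\}$ and $\{\alpha\ge-T\}$ are intervals. Discard the at most $16$ intervals $I$ for which $I^*$ contains one of their endpoints. For each remaining $I$ it is enough to bound $\int_I|\int f_m\chi|\,dm$ in terms of $\epsilon$ and $\chi$.

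Suppose that $I^*\subset\{\beta\le T\}$ and $m\in I$. A point of $K$ with $x+my\ge-T$ has $x+(m\pm\epsilon)y\le T$, and so $|y|\le2T/\epsilon$. Thus $A_m\le4T/\epsilon$ on $[-T,T]$, which suffices. The case $I^*\subset\{\alpha\ge-T\}$ is the same.

Otherwise $[-T,T]\subset[\alpha(m),\beta(m)]$, and so $\int f_m\chi\le0$, for all $m\in I^*$. Let $\chi_1=\chi*(1-|t|)_+$, and take a smooth $\omega$ with $1_I\le\omega\le1_{I^*}$. Then
$$
\int_I\Big|\int f_m\chi\Big|dm\le-\int_KV,\qquad V(x,y)=\int\chi_1''(x+my)\,\omega(m)dm .
$$
The function $V$ is bounded and vanishes unless $|x|\le T+2|y|$. Two integrations by parts give $V=y^{-2}\int\chi_1(x+my)\omega''(m)dm=O(|y|^{-3})$. So $V$ is integrable over the whole plane, and (b) follows.

Now translate $K_n$ by a lattice vector so that $\rho_n\sigma_n=|b_0|=|\int_\T\overline{\hat a}\,\hat1_{K_n}|$. By symmetry it suffices to show that the integral over the triangle $\theta=(u,um)$, $0<u\le{1\over2}$, $|m|\le1$, is $o(\sigma_n)$. For $\delta>0$ let
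$$
J_m=\{u\in[\delta,{\textstyle{1\over2}}]:|\hat a(u,um)|\ge\delta\},\qquad
B=\{m\in[-1,1]:|J_m|>0,\ C(J_m)\le1/\delta\}.
$$
Here $C(J)$ is the best constant in (a). It is a supremum over countably many $f$, so $B$ is measurable. By (a), (\ref{eq:b}) and (\ref{eq:slice}), the functions $f_{n,m}$ belonging to $K_n$ satisfy $\int_B\Vert f_{n,m}\Vert_1^2\,dm=O(\sigma_n^2)$. The functionals
$$
\Lambda_n(g)={1\over\sigma_n}\int_B\int_\R\hat f_{n,m}(u)g(u,m)\,du\,dm
$$
are therefore uniformly bounded on $L^2(B;L^1(\R))$.

If $g=\hat\chi(-u)\omega(m)$, with $\chi$ as in (b) and $\omega$ bounded, then $\Lambda_n(g)\to0$ by (b) and uniform integrability. These products span a dense subspace, so $\Lambda_n(g)\to0$ for all $g$. The choice $g=-1_{J_m}(u)\,u\,\overline{\hat a(u,um)}/(4\sin^2\pi u)$ shows that
$$
\int_{E_\delta}\overline{\hat a}\,\hat1_{K_n}=o(\sigma_n),\qquad E_\delta=\{(u,um):m\in B,\ u\in J_m\}.
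$$
As $\delta\downarrow0$, the sets $E_\delta$ increase to almost all of the part of the triangle where $\hat a\ne0$. By Schwarz's inequality, what remains of that part contributes at most $\sigma_n$ times the square root of its measure. \qed

Spherical creases on a flat face are too weak in three dimensions. The next construction replaces the face by a nearly flat cone with many edges, rounds each edge, and puts parabolic creases into the rounded part. Convex bodies are given the Hausdorff metric, under which they form a Baire space.

\begin{prop}\label{prop:space}
For a typical convex body $K\subset\R^3$, the cardinal weights of the dilates $nK$ have the profile
$$
g(\theta)=-|\theta_2|^{-5/2}e(-{\textstyle{1\over8}}\sgn\theta_2).
$$
\end{prop}

{\it Proof}. For each integer in (\ref{eq:prof}), the set of $K$ that satisfy (\ref{eq:prof}) for some admissible $n,z,s$ is open. It remains to prove that it is dense. Fix a small $\eta$, take $P$ from Proposition \ref{prop:poly}, and let $B=\lceil1/\eta\rceil$. An integer $N$ will tend to infinity last, and implied constants may depend on everything chosen before it.

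{\it One edge}. Let $f$ be smooth and convex, with $f(t)=|t|$ for $|t|\ge1$ and $f''>0$ on $(-1,1)$. Then $f-tf'>0$ on $(-1,1)$. For $x\ge1$ put
$$
\ell(x)={1\over3}\Big(1-{x\over3L}\Big)_+^2,\qquad u_0(x,y)=\ell(x)f\Big({y\over\ell(x)}\Big)-|y|,
$$
with $u_0=0$ where $\ell=0$ and where $x<1$. The function $\ell f(y/\ell)$ is convex in $(\ell,y)$ and non-decreasing in $\ell$. So $|y|+u_0$ is convex on $x\ge1$. In the region $x>1$, $|y|<\ell(x)$, its Hessian is the positive definite form
$$
\ell^{-1}f''(t)(dy-t\ell'dx)^2+(f(t)-tf'(t))\,\ell''dx^2,\qquad t=y/\ell .
$$

Take a smooth $\chi\ge0$ that vanishes off $[-1,1]$ and has $\sum_{j\in\Z}\chi(t+j)=1$. Let
$$
u_1(x,y)=\sum_{k=1}^Lp_kk^{-1/2}\chi(t_k)\,h_\delta(y-\delta kt_k^2/2),\qquad t_k={x-2k\over\delta k}.
$$
For small $\delta<1$, the support of $u_1$ is a compact subset of that region. Each term is the absolute value of a smooth function of compact support, so the Hessian of $u_1$ is bounded below. Fix $\epsilon>0$ so small that $|y|+u$ is convex on $x\ge1$, where $u=u_0+\epsilon u_1$. Then $u\ge0$, and $u$ vanishes unless $1\le x\le3L$ and $|y|\le{1\over3}$. Let
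$$
U=\{(x,y,t):|y|\le t<|y|+u(x,y)\}.
$$

Differentiating $u_0$ twice in $y$ gives
\be\label{eq:u0}
\hat u_0(\zeta)={1\over4\pi^2\zeta_2^2}\int_1^{3L}\big[2-\widehat{f''}(\ell(x)\zeta_2)\big]e(-\zeta_1x)dx=O\Big({1\over\zeta_2^2(1+|\zeta_1|)}\Big),
\ee
since the bracket has uniformly bounded variation in $x$. Also
$$
\hat u_1(\zeta)=\hat h_\delta(\zeta_2)\sum_k\delta k^{1/2}p_k\,e(-2k\zeta_1)\int\chi(t)\,e\big(-\delta k(\zeta_1t+\zeta_2t^2/2)\big)dt,
$$
where $\hat h_\delta(\zeta_2)=-1/(2\pi^2\zeta_2^2)+O(\zeta_2^{-4})$. Write $\tau=\zeta_1/\zeta_2$. Stationary phase for $|\tau|\le2$, and two integrations by parts for $|\tau|>2$, give
\be\label{eq:u1}
\hat u_1(\zeta)=-{\sqrt\delta\,e(-{1\over8}\sgn\zeta_2)\over2\pi^2|\zeta_2|^{5/2}}\,\chi(-\tau)\,P\Big({\delta\zeta_1^2\over2\zeta_2}-2\zeta_1\Big)+O\Big({|\zeta_2|^{-7/2}\over1+\tau^2}\Big)
\ee
for $|\zeta_2|\ge1$.

{\it The body}. Let $R=[1,4L]\times[-5BL,5BL]\times\{0\}$. Any convex body can be approximated by a polytope $\Pi$ whose lowest face is $z_0+\lambda R$, with $z_0$ and $\lambda>0$ rational. Indeed, take the convex hull of an approximating polytope and a tiny such rectangle just below its lowest point. Restrict $N$ to integers for which $n=N^{24}/\lambda$ and $z=nz_0$ are integral. Then $\Pi_n=n\Pi-z$ has lowest face $N^{24}R$. Call the facets that adjoin its sides $x_1=N^{24}$ and $x_1=4LN^{24}$ the near and far walls. Choose $\bm{v}=(v_1,0,1)$ parallel to the near wall, and put
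$$
T(x,y,t)=N^{24}x\,\bm{e}_1+N^4y\,\bm{e}_2+N^{-17}t\,\bm{v}.
$$
Then $\det T=N^{11}$. In the coordinates $(x,y,t)$, the near wall lies in $x=1$ and $\Pi_n$ lies in $x\ge1$.

With $M=BN^{20}$, let
$$
\Psi_0(x,y)=\max_{-M-1\le i\le M}[(2i+1)y-i(i+1)x],\qquad\Psi(x,y)=\Psi_0(x,y)+\sum_{|j|\le M}u(x,y-jx).
$$
For $x>0$, the edges of the graph of $\Psi_0$ are the rays through $(1,j,j^2)$, $|j|\le M$. The shear $A_j(x,y,t)=(x,\,y+jx,\,t+2jy+j^2x)$ carries $\{t=|y|,\ |y|\le x\}$ onto the part of this graph over $|y-jx|\le x$. So $\Psi$ is locally convex, and hence convex, on $x\ge1$. Define
$$
\Pi'=\Pi_n\cap T\{t\ge\Psi_0\},\qquad K'=\Pi_n\cap T\{t\ge\Psi\},\qquad K=z_0+K'/n .
$$
Only points of height $O(N^{23})$ are removed from $\Pi_n$, so $K\to\Pi$ as $N\to\infty$. For the same reason, and by the margins in $R$, for large $N$ each ray enters $\Pi_n$ through the near wall and leaves through the far wall, and the disjoint sets $TA_jU$ lie in $\Pi'$. Therefore
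\be\label{eq:split}
e(z\cdot\theta)\hat1_{nK}(\theta)=\hat1_{\Pi'}(\theta)-N^{11}\sum_{|j|\le M}\hat1_U\big(Q(j),Q'(j),N^{-17}\gamma\big),
\ee
where $\gamma=\theta\cdot\bm{v}$ and $Q(j)=N^{24}\theta_1+N^4\theta_2j+N^{-17}\gamma j^2$.

From now on let $\theta\in\T$ with $|\theta_2|\ge\eta$. Then
\be\label{eq:slope}
Q'(j)=N^4\theta_2\,(1+O(1/N))\quad{\rm for\ real}\ |j|\le M.
\ee
The change of variables from $\theta$ to $(\theta_1,\theta_2,\gamma)$ preserves measure.

{\it The error terms}. Triangulate the tangent cone at each vertex of $\Pi'$, using only its edges. By Brion's formula \cite{B88}, $\hat1_{\Pi'}(\theta)$ is a.e. the sum, over the resulting simplicial cones, of
$$
{|\det(\bm{d}_1,\bm{d}_2,\bm{d}_3)|\,e(-\theta\cdot\bm{x})\over\prod_i(2\pi\imath\,\theta\cdot\bm{d}_i)},
$$
where $\bm{x}$ is the vertex and the $\bm{d}_i$ generate the cone. Each such term is bounded in measure, uniformly over all cones. A vertex that is not on a ray lies on at most one of the new faces, and so on an edge of $\Pi_n$. These vertices thus contribute a bounded number of terms.

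At either end of the $j$th ray there are exactly three edges. One has direction $\pm\bm{r}_j$, where $\bm{r}_j=\bm{e}_1+jN^{-20}\bm{e}_2+O(1/N)$. If $\bm{v}'=(v_1',0,1)$ is parallel to the wall in question, the other two have directions $\bm{e}_2+\mu_j\bm{v}'$ and $-\bm{e}_2-\mu_{j-1}\bm{v}'$, where
$$
\mu_j={(2j+1)N^{-21}\over1+j(j+1)(v_1'-v_1)N^{-41}}.
$$
Here $\mu_j=O(1/N)$ and $\mu_j-\mu_{j-1}=O(N^{-21})$, so the term is $O(N^{-21}/|\theta\cdot\bm{r}_j|)$. The set where some $|\theta\cdot\bm{r}_j|\le M^{-2}$ has measure $O(1/M)$. Off it, the sum of these terms has $L^1$ norm $O(N^{-1}\log N)$. So $\hat1_{\Pi'}$ is bounded in measure.

Next, $\hat1_U(\zeta_1,\zeta_2,\zeta_3)-\hat u(\zeta_1,\zeta_2)$ is the transform in $(x,y)$ of a function whose $L^2$ norm is $O(|\zeta_3|)$. For fixed $\gamma$ and $j$, the map $(\theta_1,\theta_2)\mapsto(Q(j),Q'(j))$ has Jacobian $N^{28}$. By Plancherel's theorem, replacing $\hat1_U$ by $\hat u$ in (\ref{eq:split}) makes an error of $L^2$ norm
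$$
O(N^{11}\cdot M\cdot N^{-17}\cdot N^{-14})=O(1).
$$
By (\ref{eq:u0}), (\ref{eq:slope}) and integration in $\theta_1$, the contribution of $u_0$ has $L^1$ norm
$$
O(N^{11}\cdot M\cdot N^{-8}\cdot N^{-24}\log N)=o(1).
$$

{\it The main term}. Since $|Q(0)|\le N^{24}/2$ and $B\ge1/\eta$, (\ref{eq:slope}) shows that $Q$ has a real zero $j_0$ with $|j_0|\le({1\over2}+o(1))M$. Then $\tau_j=Q(j)/Q'(j)$ equals $(j-j_0)(1+O(1/N))$. Hence $\sum_j\chi(-\tau_j)\to1$ and $\sum_j(1+\tau_j^2)^{-1}=O(1)$. Let $s=\epsilon\sqrt\delta\,N/(2\pi^2)$. By (\ref{eq:u1}), (\ref{eq:split}) and the bounds above,
\be\label{eq:main}
s^{-1}e(z\cdot\theta)\hat1_{nK}(\theta)=-g(\theta)\sum_j\chi(-\tau_j)P(\varphi_j)+o(1)
\ee
in measure, where $\varphi_j=\delta Q(j)^2/(2Q'(j))-2Q(j)$.

Fix $\theta_2$ and $\gamma$. The condition $|\tau_j|\le1$ defines an interval of $\theta_1$ with length of order $N^{-20}$, and each $\theta_1$ lies in at most three of these intervals. On the $j$th one,
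$$
\partial\varphi_j/\partial\theta_1=N^{24}(\delta\tau_j-2)\in[-3N^{24},-N^{24}],
$$
so ${\rm dist}(\varphi_j,\Z)<\eta$ on at most a fraction $6\eta+o(1)$ of it. Thus, off a set of measure $18\eta+o(1)$, the sum in (\ref{eq:main}) is within $\eta+o(1)$ of $-1$. Allowing $2\eta$ for the set $|\theta_2|<\eta$,
$$
\limsup_{N\to\infty}\Vert s^{-1}e(z\cdot\theta)\hat1_{nK}-g\Vert_0\le20\eta+\Vert\eta g\Vert_0 .
$$
The right side does not depend on $\Pi$ and tends to $0$ with $\eta$. Since $s\to\infty$ and $K\to\Pi$, density follows. \qed

\begin{cor}\label{cor:card}
Cardinal weights have Ibragimov's property if and only if $d\le2$. For a typical convex body $K\subset\R^3$, the conclusion of Proposition \ref{prop:prof}(i) holds for the cardinal weights of the dilates $nK$.
\end{cor}

{\it Proof}. For $d=1$, $|\theta\hat w(\theta)|\le1$, and the proof of Corollary \ref{cor:low} applies. For $d=2$ use Proposition \ref{prop:plane} and (\ref{eq:lind}), and for $d=3$ use Propositions \ref{prop:space} and \ref{prop:prof}(i). For $d>3$, the bodies $nK\times[0,1]^{d-3}$ have the profile $g\prod_{i>3}\hat1_{[0,1]}(\theta_i)$, which is non-zero a.e. \qed

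\begin{thebibliography}{99}

\bibitem{ADGK14} Abadir, K.M., Distaso, W., Giraitis, L. and Koul, H.L. (2014). Asymptotic normality for weighted sums of linear processes. {\it Econometric Theory} {\bf 30}, 252--284.

\bibitem{AP86} Alexander, K.S. and Pyke, R. (1986). A uniform central limit theorem for set-indexed partial-sum processes with finite variance. {\it Ann. Probab.} {\bf 14}, 582--597.

\bibitem{BK18} Borodin, P.A. and Konyagin, S.V. (2018). Convergence to zero of exponential sums with positive integer coefficients and approximation by sums of shifts of a single function on the line. {\it Anal. Math.} {\bf 44}, 163--183.

\bibitem{B88} Brion, M. (1988). Points entiers dans les poly\`edres convexes. {\it Ann. Sci. \'Ecole Norm. Sup.} {\bf 21}, 653--663.

\bibitem{EVW13} El Machkouri, M., Voln\'y, D. and Wu, W.B. (2013). A central limit theorem for stationary random fields. {\it Stochastic Process. Appl.} {\bf 123}, 1--14.

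\bibitem{FPS21} Fortune, T., Peligrad, M. and Sang, H. (2021). A local limit theorem for linear random fields. {\it J. Time Series Anal.} {\bf 42}; arXiv:2007.05036.

\bibitem{IL71} Ibragimov, I.A. and Linnik, Yu.V. (1971). {\it Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.

\bibitem{KO01} Kozma, G. and Olevskii, A. (2001). Menshov representation spectra. {\it J. Anal. Math.} {\bf 84}, 361--393.

\bibitem{LR16} Lahiri, S.N. and Robinson, P.M. (2016). Central limit theorems for long range dependent spatial linear processes. {\it Bernoulli} {\bf 22}, 345--375.

\bibitem{MW11} Mallik, A. and Woodroofe, M. (2011). A central limit theorem for linear random fields. {\it Statist. Probab. Lett.} {\bf 81}; arXiv:1007.1490.

\bibitem{P91} Podkorytov, A.N. (1991). On the asymptotics of the Fourier transform on a convex curve. {\it Vestnik Leningrad Univ. Math.} {\bf 24}, no. 2, 57--65.

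\end{thebibliography}
\end{document}
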